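# SubgraphSpan: Approximating All Prevention Functions of a Social Network with Few Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

*How many subgraphs are needed to express the objective of misinformation prevention when the diffusion model is unknown?* For a network with $n$ nodes, Tong (NeurIPS 2020) proved that $O(C^2\eta^{-2}\ln(1/\delta))$ random subgraphs give root-mean-square error $\eta n$ with probability $1-\delta$. Here $C$ is the density ratio between the model and the sampler, and it can be exponentially large or infinite. We improve this theorem in two ways. First, we determine the optimal bound under the same hypotheses. It is $\Theta(C\eta^{-2}+C\eta^{-1}\ln(1/\delta))$ down to inverse-polynomial $\eta$, and convex weights attain it. Second, we remove $C$. For every network and every input distribution, one list of $\exp(n^{1/4}\,\mathrm{polylog}(n/\eta))$ subgraphs approximates all diffusion models at once. The list depends on the input distribution and uses signed weights. We prove that giving up either freedom raises the worst-case number of subgraphs to $\exp(\Omega(n))$.

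## 1 Introduction

In misinformation prevention (MP), an attacker seeds a false story at a set $M$ of users, and a protector answers by seeding a correction at a set $P$ [2]. The value of $P$ depends on a diffusion model that is rarely known. StratLearner, due to Tong [1], avoids estimating that model. It draws $K$ random subgraphs, evaluates $(M,P)$ on each, and learns a weighted sum of these values. Thus $K$ is the number of parameters to learn, and the main theorem of [1] says how large it should be.

**The Density Ratio.** That theorem requires $K$ to grow as $C^2$, where $C$ is the largest ratio between the true law of the subgraphs and the sampling law. The later extensions [4, 5] keep this quadratic dependence. If the two laws treat edges independently and differ by a constant on each edge, then $C$ is exponential in the number of edges. This raises two questions: what is the correct dependence on $C$, and is any dependence on $C$ necessary?

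**SubgraphSpan.** We answer the first question with matching upper and lower bounds. For the second, we analyze a selection rule, SubgraphSpan, which keeps a subgraph only if the subgraphs already kept cannot reproduce it. Its analysis rests on a low-rank approximation of set disjointness with polylogarithmic dependence on the error. The table summarizes the results for error $\eta n$.

| Setting | Number of subgraphs | Source |
|---|---|---|
| One model, any sampler | $O(C^2\eta^{-2}\ln(1/\delta))$ | [1] |
| One model, any sampler | $\Theta(C\eta^{-2}+C\eta^{-1}\ln(1/\delta))$ | Theorems 1, 3 |
| All models, subgraphs adapted to the input distribution | at most $\exp(n^{1/4}\,\mathrm{polylog}(n/\eta))$ | Theorem 2 |
| All models, without adaptation or without signed weights | $\exp(\Omega(n))$ | Theorem 4 |

All proofs are in the supplementary material.

## 2 Problem Setting

We recall the model of [1] and then state the approximation problem.

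### 2.1 Model

Let $G=(V,E)$ be a directed graph with $n$ nodes. In a *triggering model* [1, 3], every node independently draws a subset of its incoming edges, and every edge independently draws a positive transmission time. The outcome is a weighted subgraph $g$, and both cascades travel along its shortest paths. Ties favor the attacker.

Let $\Psi$ be the set of positively weighted subgraphs of $G$, and let $\Phi$ be the set of probability distributions on $\Psi$. Write $\mathrm{dis}_g(S,v)$ for the distance in $g$ from a set $S$ to a node $v$. The number of nodes that $P$ saves from $M$ in $g$ is
$$f_g(M,P)=\sum_{v\in V}f_g^v(M,P),\qquad f_g^v(M,P)=\mathbb 1\big[\mathrm{dis}_g(P,v)<\mathrm{dis}_g(M,v)<\infty\big].$$
Only finitely many distinct functions $f_g$ exist, and all take values in $[0,n]$.

### 2.2 Approximating Prevention Functions

**Definition 1** (Classes $\mathcal F_\Phi$ and $\mathcal F_{\mathbf G}$ [1]). Let $f_\phi=\mathbb E_{g\sim\phi}f_g$ and $\mathcal F_\Phi=\{f_\phi:\phi\in\Phi\}$. For a list $\mathbf G=(g_1,\dots,g_K)$, let $\mathcal F_{\mathbf G}=\{\sum_i w_if_{g_i}:\mathbf w\in\mathbb R^K\}$.

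The MP objective of every triggering model lies in $\mathcal F_\Phi$ [1, Theorem 1]. Fix an *input distribution* $\chi$ on pairs $(M,P)$, and let $\|\cdot\|_\chi$ be the norm of $L^2(\chi)$.

**Problem 1.** Given $\eta\in(0,1]$, find a short list $\mathbf G$ such that $\mathcal F_{\mathbf G}$ contains a function within $\epsilon=\eta n$ of the unknown objective in $\|\cdot\|_\chi$.

In this notation, [1, Theorem 2] reads as follows. If $\phi_1\le C\phi^*$, then
$$K\ge \max\{2\ln(1/\delta),1\}\cdot C^2/\eta^2 \tag{1}$$
independent draws from $\phi^*$ approximate $f_{\phi_1}$ within $2\epsilon$ with probability at least $1-\delta$.

## 3 SubgraphSpan

We first keep the sampler arbitrary (Sec. 3.1). We then select the subgraphs (Sec. 3.2) and obtain a bound without $C$ (Sec. 3.3).

### 3.1 Parameterization by Sampling

The proof of (1) uses importance weights. Choosing the weights after seeing the whole sample does better in both $C$ and $\delta$.

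**Theorem 1.** *Let $\chi$ be arbitrary, let $\phi_1\le C\phi^*$, and let $\delta\in(0,1)$. Draw $g_1,\dots,g_K$ independently from $\phi^*$, where*
$$K\ \ge\ C\left(\frac{50}{\eta^2}+\frac{10\ln(2/\delta)}{\eta}\right).$$
*With probability at least $1-\delta$, there are weights $w_i\ge0$ with $\sum_iw_i=1$ and $\|f_{\phi_1}-\sum_iw_if_{g_i}\|_\chi\le\epsilon$.*

The weights are nonnegative, as the training and inference steps of StratLearner require. Theorem 3 shows that neither term can be improved, even with signed weights.

### 3.2 Parameterization by Selection

Each $f_g$ is a signed sum of at most $4n^2$ disjointness indicators $D_A(y)=\mathbb 1[A\cap y=\emptyset]$ on a universe of size $2n$. Under any fixed distribution, all these indicators lie close to a single small subspace.

**Lemma 1.** *Let $\chi$ be a distribution on the subsets of an $N$-element set $\Omega$, and let $\gamma\in(0,1/2]$. There is a subspace of $L^2(\chi)$ of dimension $\exp(O(N^{1/4}\ln^{40}(2N/\gamma)))$ that is within distance $\gamma$ of $D_A$ for every $A\subseteq\Omega$.*

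This subspace need not be spanned by subgraph features. To obtain actual subgraphs, define
$$Q_{\mathbf G}(f)=\min_{\mathbf w}\ \Big\|f-\sum_iw_if_{g_i}\Big\|_\chi^2+\epsilon^2\|\mathbf w\|_2^2 .$$

**Algorithm 1 (SubgraphSpan).**

1. Start with an empty list $\mathbf G$.
2. Visit one subgraph $g$ for each distinct function $f_g$, in any order.
3. Append $g$ to $\mathbf G$ whenever $Q_{\mathbf G}(f_g)>\epsilon^2$.

**Lemma 2.** *Suppose every $f_g$ is within $\epsilon/2$ of a subspace of dimension $D\ge1$. Then Algorithm 1 keeps $O(D\ln(2D/\eta))$ subgraphs, and its output satisfies $Q_{\mathbf G}(f)\le\epsilon^2$ for all $f\in\mathcal F_\Phi$.*

### 3.3 Removing the Density Ratio

Together, the two lemmas give our main result.

**Theorem 2.** *For every $G$, $\chi$ and $\eta\in(0,1]$, Algorithm 1 returns at most*
$$K_0=\exp\!\big(O(n^{1/4}\ln^{40}(2n/\eta))\big)$$
*subgraphs of $G$. For every $f\in\mathcal F_\Phi$ there is a $\mathbf w$ with*
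$$\Big\|f-\sum_iw_if_{g_i}\Big\|_\chi\le\epsilon\qquad\text{and}\qquad\|\mathbf w\|_2\le1 .$$
*Moreover, there is a fully supported sampler $\phi^*$, depending only on $G$, $\chi$ and $\eta$, such that $\lceil 2K_0\ln(K_0/\delta)\rceil$ independent draws have the same property with probability at least $1-\delta$.*

**Remark 1.** Unlabeled samples from $\chi$ suffice. Each $f_g^v$ is determined by the ranks of the distances to $v$, so there are at most $(n+1)^{n^2}$ functions $f_g$. By Hoeffding's inequality and a union bound, $\mathrm{poly}(K_0,n,1/\eta,\ln(1/\delta))$ samples estimate all their inner products within $\epsilon^2/(1+\sqrt{K_0})^2$, with probability $1-\delta$. The coefficients of $f-\sum_iw_if_{g_i}$ have $\ell_1$ norm at most $1+\sqrt{K_0}$. Hence running Algorithm 1 on the empirical distribution gives error at most $\sqrt2\,\epsilon$ under $\chi$.

## 4 Lower Bounds

All target functions in this section come from triggering models.

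### 4.1 Optimality of the Sampling Bound

**Theorem 3.** *Let $d\ge1$ be an integer, $n\ge8d$, $C\ge1$, $0<\delta\le1/2$, and $(4d/n)^{d/2}\le\eta\le2^{-d-3}$. Suppose that*
$$K<\frac{C}{512\cdot4^{d}}\left(\frac1{\eta^2}+\frac{\ln(1/\delta)}\eta\right).$$
*Then there are an $n$-node graph, a distribution $\chi$, and triggering models $\phi_1\le C\phi^*$ with the following property. With probability greater than $\delta$ over $K$ draws from $\phi^*$, no member of $\mathcal F_{\mathbf G}$ is within $\epsilon$ of $f_{\phi_1}$.*

Since $d$ may be any constant, Theorem 1 is optimal up to a constant factor down to any fixed inverse-polynomial accuracy.

### 4.2 Limits of Selection

**Theorem 4.**

*(a) For $n\ge10$ there is an $n$-node graph with the following property. For every sampler $\phi^*$ there are a distribution $\chi$ and a triggering model for which $K\le2^{n/4-5}$ draws leave error at least $n/4$ with probability greater than $1/2$.*

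*(b) On the same graph, there is a $\chi$ under which approximating all triggering models within $n/40$ with nonnegative weights requires at least $e^{n/64-1}$ subgraphs.*

*(c) For an integer $d\ge1$, $n\ge8d$ and $\eta\le2^{-d-2}$, there are an $n$-node graph and a $\chi$ under which approximating all triggering models within $\epsilon$ requires at least $\frac34(n/(16d))^d$ subgraphs, even with signed weights.*

By parts (a) and (b), a subexponential bound needs both the dependence on $\chi$ and the signed weights. Part (c) gives $n^{\Omega(\log n)}$ at $\epsilon=1$, so no bound polynomial in $n$ and $1/\eta$ is possible.

## 5 Further Discussions and Related Work

**Random Features.** Bound (1) follows the analysis of Rahimi and Recht [6]. A linear dependence on $C$ can already be obtained by standard second-moment or rejection-sampling arguments, and Bach [7] gives spectral bounds for signed weights. Random convex hulls are studied in [8]. Hayakawa [9] shows that $m$ samples in dimension $d$ approximate their mean within $O((d+\ln(1/\delta))/m)$, and extends this to kernels with a spectral tail term. Theorem 1 has a confidence term of the same form, with no dependence on dimension or spectrum. Its proof uses the known method of deriving tail bounds from regret bounds [10, 11].

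**Selecting Features.** The test in Algorithm 1 is a regularized form of the approximate linear dependence test [13]. Lemma 2 uses the determinant potential familiar from linear bandits [14]. Comparing greedy selection with the best subspace is standard for reduced bases [15].

**Set Disjointness.** Disjointness under product distributions goes back to Babai, Frankl and Simon [16]. Bottesch, Gavinsky and Klauck [17] describe a quantum protocol of cost $\tilde O(N^{1/3})$ with logarithmic dependence on the error. They also state an $\tilde O(N^{1/4})$ bound, whose dependence on the inverse error is polynomial. Diakonikolas, Kane and Ren [18] obtain the exponent $1/3$ for agnostically learning disjunctions. Our reduction needs error $1/\mathrm{poly}(N)$, and we prove the exponent $1/4$ at that accuracy without using these results.

The ideas of sifting, positivity of moments and decoupling are due to Kelley and Meka [19] and Kelley, Lovett and Meka [20]. Peeling off regular pieces follows Abboud et al. [21], and the Chebyshev approximation of OR is due to Nisan and Szegedy [22]. Our proof measures density increments in $\ell_2$, which controls the sum of the square roots of the sizes of the pieces.

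**Limitations.** Like (1), our theorems concern the existence of good weights. Theorem 2 is asymptotic, and we have not optimized its logarithmic factors. Algorithm 1 enumerates all features and is not efficient. Its signed weights are allowed by Definition 1, but the resulting score need not be submodular. The gap between Theorem 2 and Theorem 4(c) remains open.

## Broader Impact

This work is theoretical and uses no user data. Methods that counter a cascade can also be used against truthful information, and our results do not address which content should be countered.

---

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

Let $Y_1,\dots,Y_m$ be independent mean-zero vectors in the unit ball of a Euclidean space, and let $r\le1$ be the distance from $0$ to their convex hull. We first show that, with probability at least $1-\delta/2$,
$$r\le\frac52\left(\frac1{\sqrt m}+\frac{\ln(2/\delta)}m\right). \tag{2}$$

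On the ball of radius $1/2$, the functions $\ell_i(\theta)=\ln(1+\langle\theta,Y_i\rangle)$ are concave and have gradients of norm at most $2$. Run projected gradient ascent [12] on this ball, starting from $\theta_1=0$ with step size $\alpha=1/(4\sqrt m)$. For every $\theta$ in the ball,
$$\ell_i(\theta)-\ell_i(\theta_i)\le\langle\nabla\ell_i(\theta_i),\theta-\theta_i\rangle\le\frac{\|\theta_i-\theta\|^2-\|\theta_{i+1}-\theta\|^2}{2\alpha}+2\alpha .$$
Summing gives $\sum_i\ell_i(\theta)\le\sum_i\ell_i(\theta_i)+\sqrt m$.

Since $\theta_i$ depends only on $Y_1,\dots,Y_{i-1}$, the positive variable $\prod_i(1+\langle\theta_i,Y_i\rangle)$ has mean $1$. By Markov's inequality, $\sum_i\ell_i(\theta_i)\le\ln(2/\delta)$ with probability at least $1-\delta/2$.

If $r>0$, the unit vector $u$ pointing to the nearest point of the hull satisfies $\langle u,Y_i\rangle\ge r$ for all $i$. Taking $\theta=u/2$ and using $\ln(1+r/2)\ge2r/5$ proves (2).

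Now accept each $g_i$ independently with probability $C^{-1}(d\phi_1/d\phi^*)(g_i)$. The number $m$ of accepted subgraphs is binomial with mean $K/C$. By the Chernoff bound, $m\ge K/(2C)$ except with probability $e^{-K/(8C)}\le\delta/2$. Given the set of accepted indices, the accepted subgraphs are independent with law $\phi_1$.

Apply (2) to the corresponding vectors $(f_{g_i}-f_{\phi_1})/n$ in $L^2(\chi)$. Since $m\ge25/\eta^2$ and $m\ge5\ln(2/\delta)/\eta$, we get $r\le\eta$. ∎

### A.2 Proof of Lemma 1

For a Boolean matrix $H$, let $\mathrm{rk}(H)$ be the least rank of a real matrix that is entrywise within $1/3$ of $H$. The main step is the following.

**Lemma 3.** *For each integer $L\ge2$ there is a $\kappa=O(L^{39})$ with the following property. Let $x,y$ be independent random subsets of a set $\Omega$ of size $1\le N\le2^{L-2}$. Then there is a Boolean matrix $H$, indexed by their supports, with*
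$$\ln\mathrm{rk}(H)\le\kappa N^{1/4}\qquad\text{and}\qquad\Pr\big[H(x,y)\ne\mathbb 1[x\cap y\ne\emptyset]\big]\le4N2^{-L}.$$

We cut $x$ into pieces on which it is highly regular. Inside such a piece, either $y$ is spread out and meets $x$ with high probability, or $y$ concentrates on much smaller sets, on which we recurse.

**Notation.** We identify sets with their indicator vectors. A *direction* is a nonnegative unit vector in $\mathbb R^\Omega$. A primed random vector is an independent copy. With an integer $B\ge1$ to be chosen at the end, put
$$\tau=2^{-L},\qquad k=4L,\qquad R=2000B^2L .$$

The *levels* of a direction $v$ are the nonempty sets $\{j:2^{-\ell-1}<v_j\le2^{-\ell}\}$ for $0\le\ell<L$. On a level $\Delta$, the entries of $v$ are at most $2/\sqrt{|\Delta|}$. Outside all levels, they are at most $1/(4N)$.

**Lemma 4** (Sifting). *Let $\xi\in\mathbb R_{\ge0}^\Omega$ be a random vector with $\|\xi\|_2\le N$. Let $\theta\ge1$, and let $p\ge1$ be an integer. If $\Pr[\langle\xi,v\rangle>\theta]\le(2N)^{-2p}$ for every direction $v$, then $\mathbb E\langle\xi,\xi'\rangle^p\le4\theta^{2p}$.*

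*Proof.* For a tuple $S\in\Omega^j$, let $\xi_S$ be the product of the corresponding coordinates. Put
$$a_j^2=\mathbb E\langle\xi,\xi'\rangle^j=\sum_{S\in\Omega^j}(\mathbb E\xi_S)^2,\qquad\text{so that}\qquad a_{j+1}^2=\sum_{S\in\Omega^j}\|\mathbb E[\xi_S\,\xi]\|_2^2 .$$
Applying the hypothesis in the direction of $\mathbb E[\xi_S\,\xi]$, when this vector is nonzero, gives
$$\|\mathbb E[\xi_S\,\xi]\|_2\le\theta\,\mathbb E\xi_S+(2N)^{-2p}N^{j+1}.$$
For $j<p$, Minkowski's inequality now gives
$$a_{j+1}\le\theta a_j+(2N)^{-2p}N^{3j/2+1}\le\theta a_j+4^{-p}.$$
Since $a_0=1$, we obtain $a_p\le\theta^p(1+p4^{-p})\le2\theta^p$. ∎

Call a random nonempty subset $y$ of $\Gamma\subseteq\Omega$ *diffuse in $\Gamma$* if, for every direction $v$,
$$\Pr\Big[\langle y,v\rangle>B|y|/\sqrt{|\Gamma|}\Big]\le(2N)^{-2k}. \tag{3}$$

**Lemma 5** (A regular piece). *There is a $\Lambda=\Theta(R^2L^3)$ with the following property. For every random nonempty $x\subseteq\Omega$, there are a nonempty set $\Gamma$ and an event $\mathcal E$, determined by $x$ and of probability at least $e^{-\Lambda}$, such that:*

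*(i) on $\mathcal E$, we have $\sqrt{|\Gamma|}\le8L\sqrt N\,|x\cap\Gamma|/|x|$;*

*(ii) if $y$ is independent of $x$ and diffuse in $\Gamma$, then $\Pr[x\cap y=\emptyset\mid\mathcal E]\le\tau$.*

*Proof.* **Increments.** Condition on the most likely dyadic range $s\le|x|<2s$, which has probability at least $1/L$. Let $u$ be the constant direction and let $\alpha=s/\sqrt N$. We maintain $\langle x,u\rangle\ge\alpha$ on the current event.

Suppose that, for some direction $v$, the event $\langle x,v\rangle>(1+1/R)\alpha$ has conditional probability greater than $\pi:=(2N)^{-2kR}$. Then condition on this event, replace $u$ by $v$, and multiply $\alpha$ by $1+1/R$.

Since $N^{-1/2}\le\alpha\le N^{1/2}$, the process stops within $2RL$ steps. The final event $\mathcal E_0$ has probability at least $L^{-1}\pi^{2RL}=e^{-O(R^2L^3)}$. From now on we condition on $\mathcal E_0$.

**Moments.** Write $\xi=x/\langle x,u\rangle=u+z$, so that $z\perp u$ and $\|\xi\|_2\le N$. The stopping rule and Lemma 4 give
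$$\mathbb E\big(1+\langle z,z'\rangle\big)^{kR}=\mathbb E\langle\xi,\xi'\rangle^{kR}\le4(1+1/R)^{2kR}\le4e^{2k}.$$
Every moment $\mathbb E\langle z,z'\rangle^j=\|\mathbb Ez^{\otimes j}\|_2^2$ is nonnegative. Keeping one term of the binomial expansion and using $\binom{kR}{k}\ge R^k$, we get
$$\mathbb E\langle z,z'\rangle^k\le4(e^2/R)^k. \tag{4}$$

**Choice of $\Gamma$.** Call a level of $u$ *heavy* if the squares of its entries sum to at least $1/(16L)$. On a heavy level $\Gamma$, every entry of $u$ is at least $1/(8\sqrt{L|\Gamma|})$.

The part $\bar u$ of $u$ outside the heavy levels has $\|\bar u\|_2^2\le1/16+1/16$. By the stopping rule, with probability at least $1-\pi\ge1/2$,
$$\langle x,\bar u\rangle\le(1+1/R)\alpha/\sqrt8\le\alpha/2 .$$
In that case some heavy level $\Gamma$ contributes at least $\alpha/(2L)$ to $\langle x,u\rangle$, and therefore
$$\frac{2|x\cap\Gamma|}{\sqrt{|\Gamma|}}\ge\frac\alpha{2L}\ge\frac{|x|}{4L\sqrt N}.$$
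Hence one fixed heavy level $\Gamma$ satisfies this inequality on an event $\mathcal E\subseteq\mathcal E_0$ with $\Pr[\mathcal E\mid\mathcal E_0]\ge1/(2L)$. This proves (i).

**Decoupling.** Let $y$ be diffuse in $\Gamma$, and put $\zeta=y\sqrt{|\Gamma|}/(B|y|)$. Then $\|\zeta\|_2\le N$ and $\langle u,\zeta\rangle\ge1/(8B\sqrt L)$. By (3) and Lemma 4, $\mathbb E\langle\zeta,\zeta'\rangle^k\le4$. Independence, the Cauchy–Schwarz inequality and (4) give
$$\mathbb E\langle z,\zeta\rangle^k=\langle\mathbb Ez^{\otimes k},\mathbb E\zeta^{\otimes k}\rangle\le4(e/\sqrt R)^k .$$
If $x\cap y=\emptyset$, then $\langle z,\zeta\rangle=-\langle u,\zeta\rangle$. Since $k$ is even, Markov's inequality bounds the probability of this event by
$$4\big(8eB\sqrt{L/R}\big)^k\le4\cdot2^{-k}.$$
After conditioning further on $\mathcal E$, the probability is at most $8L\,2^{-4L}\le\tau$. ∎

**Lemma 6** (Disjunctions). *Consider $J$ rectangles of a matrix, with each entry lying in at most $m$ of them. On the $i$-th rectangle let $H_i$ be a Boolean matrix with $\mathrm{rk}(H_i)\le e^c$, where $c\ge1$, and extend $H_i$ by zero. Then*
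$$\ln\mathrm{rk}\Big(\bigvee_iH_i\Big)=O\big(\sqrt m\,(\ln(2J)+c\ln(2m))\big).$$

*Proof.* Applying a polynomial of degree $d$ entrywise to a matrix of rank $r$ gives rank at most $(r+1)^d$. A polynomial of degree $O(\ln(1/\beta))$ reduces entrywise error $1/3$ to $\beta$: rescale $[-1/3,4/3]$ to $[0,1]$ and take the probability of a majority of heads among independent coins with that bias.

Use this with $\beta=1/(4m)$ on each rectangle, extend by zero, and add. The sum $t$ has rank at most $Je^{O(c\ln(2m))}$. Its entries lie in $[-1/4,1/4]$ where the disjunction is $0$, and in $[3/4,m+1/4]$ elsewhere.

Let $T_d$ be the Chebyshev polynomial of degree $d=\lceil4\sqrt m\rceil$. We have $|T_d|\le1$ on $[-1,1]$, and $1+d^2h\le T_d(1+h)\le e^{d\sqrt{2h}}$ for $h\ge0$. So $T_d((m+1/2-t)/m)$ lies in $[5,e^7]$ in the first case and in $[-1,1]$ in the second. By the Weierstrass theorem, one fixed polynomial maps these two intervals to within $1/3$ of $0$ and $1$, respectively. ∎

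**Proof of Lemma 3.** Fix $L$ and use strong induction on $N$.

We will use one observation twice. If pieces are removed successively from a set of size at most $N$, then the ratios (size of the piece)/(size just before its removal) sum to at most $\sum_{j\le N}1/j\le L$.

**Peeling $x$.** Give each value of $x$ a residual set, initially $x$ itself. While the residual is nonempty with probability at least $\tau$, apply Lemma 5 to its law conditioned on being nonempty. In round $a$, this yields a set $\Gamma_a$ and the class $X_a$ of values of $x$ for which $\mathcal E$ occurs. Remove $\Gamma_a$ from the residual of every $x\in X_a$.

By (i), every $x\in X_a$ loses an element. So each round lowers the expected size of the residual by at least $\tau e^{-\Lambda}$, and there are at most $Ne^\Lambda/\tau$ rounds. Moreover,
$$\sum_a\Pr[X_a]\le N,\qquad\sum_{a:\,x\in X_a}\sqrt{|\Gamma_a|}\le8L^2\sqrt N\quad\text{for every }x. \tag{5}$$

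**Peeling $y$.** Separately for each $a$, give each value of $y$ the residual $r=y\cap\Gamma_a$. Continue as long as $r$ is nonempty with probability at least $\tau$ and its law, conditioned on being nonempty, is not diffuse in $\Gamma_a$.

In each round, take a direction $v$ violating (3), and consider a residual with $\langle r,v\rangle>B|r|/\sqrt{|\Gamma_a|}$. Entries outside the levels of $v$ contribute at most half of this threshold. Hence some level $\Delta$ contributes at least a $1/(2L)$ fraction of it, which gives
$$\sqrt{|\Delta|}\le\frac{4L}B\sqrt{|\Gamma_a|}\;\frac{|r\cap\Delta|}{|r|}.$$
Remove one such level from each such residual. For each level $\Delta$, let $Y$ be the set of values of $y$ that removed it in this round. If $Y$ is nonempty, call $(X_a\times Y,\Delta)$ a *subproblem*.

There are at most $N(2N)^{2k}/\tau$ rounds for each $a$, and so $e^{O(\Lambda)}$ subproblems in total. By (5) and the observation, the subproblems containing any fixed pair $(x,y)$ satisfy
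$$\sum\sqrt{|\Delta|}\le\rho\sqrt N,\qquad\rho:=32L^4/B. \tag{6}$$
Our choice of $B$ will give $\rho\le1/2$, so that $\sum|\Delta|\le N/4$. In particular, every subproblem has a smaller universe, and there are no subproblems when $N=1$.

**The matrix.** Conditioned on the rectangle of a subproblem, $x\cap\Delta$ and $y\cap\Delta$ are independent. The induction hypothesis therefore supplies a Boolean matrix on that rectangle.

Let $Y_a$ be the set of values of $y$ whose final residual for $a$ is nonempty. Define $H$ as the disjunction of all subproblem matrices and of the indicators of all rectangles $X_a\times Y_a$.

**Error.** Consider three bad events.

- The final residual of $x$ is nonempty. This has probability less than $\tau$.
- For some $a$, we have $(x,y)\in X_a\times Y_a$ and $x\cap y=\emptyset$. For each $a$, either $\Pr[Y_a]<\tau$ or Lemma 5(ii) applies to the residuals. By (5), the total probability is at most $N\tau$.
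- Some subproblem matrix errs at $(x,y)$. This has probability at most $4\tau\,\mathbb E\sum|\Delta|\le N\tau$.

Suppose none of them occurs. Then $H(x,y)=1$ implies $x\cap y\ne\emptyset$. Conversely, any $j\in x\cap y$ lies in some $\Gamma_a$ with $x\in X_a$. Either $j$ remains in the residual of $y$ for $a$, or it belongs to the set $\Delta$ of a subproblem containing $(x,y)$. In both cases $H(x,y)=1$. So the error probability is at most $4N\tau$.

**Rank.** By (5), the rectangles $X_a\times Y_a$ overlap at most $8L^2\sqrt N$ times. By Lemma 6, their disjunction has $\ln\mathrm{rk}=O(LN^{1/4}\Lambda)$.

Divide the subproblems into at most $L$ groups according to $2^\ell\le|\Delta|<2^{\ell+1}$. By (6), group $\ell$ has overlap at most $\rho\sqrt N\,2^{-\ell/2}$. By Lemma 6 and induction, its disjunction has
$$\ln\mathrm{rk}=O\big(\sqrt\rho\,N^{1/4}2^{-\ell/4}(\Lambda+\kappa2^{\ell/4}L)\big).$$
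Combining these at most $L+1$ matrices by Lemma 6 costs a further factor $O(L)$. Thus, for an absolute constant $c_0\ge1$ independent of $B$,
$$\ln\mathrm{rk}(H)\le c_0L^2N^{1/4}(\Lambda+\sqrt\rho\,\kappa).$$
Choose $B=\lceil128c_0^2\rceil L^8$. Then $c_0L^2\sqrt\rho\le1/2$, and in particular $\rho\le1/2$. The induction closes with $\kappa=2c_0L^2\Lambda=O(L^{39})$. ∎

**Completing the proof of Lemma 1.** Let $L$ be the least integer with $2^L\ge20N/\gamma^2$. Let $\mathcal A$ be any nonempty family of subsets of $\Omega$. Apply Lemma 3 with $x$ uniform on $\mathcal A$ and $y\sim\chi$, and reduce the entrywise error from $1/3$ to $\tau$ as in Lemma 6. This gives a matrix $F$ of rank $\exp(O(N^{1/4}L^{40}))$ with
$$\mathbb E\big(1-F(x,y)-D_x(y)\big)^2\le2\tau^2+8N\tau\le\gamma^2/2 .$$
By Markov's inequality, for at least half of the sets $A\in\mathcal A$, the function $D_A$ is within $\gamma$ of the span of the rows of $F$ and the constant function.

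Start with $\mathcal A=2^\Omega$ and repeat on the remaining sets. After $N+1$ rounds none remain, and the sum of the spaces obtained has the required dimension. ∎

### A.3 Proof of Lemma 2

Let $\Sigma$ be the Gram matrix in $L^2(\chi)$ of the kept functions $f_{g_i}/\epsilon$. By the Schur complement formula, appending $g$ multiplies $\det(I+\Sigma)$ by $1+Q_{\mathbf G}(f_g)/\epsilon^2>2$.

Suppose $K$ subgraphs have been kept. Every eigenvalue of $\Sigma$ is at most its trace, which is at most $K/\eta^2$. Each $f_{g_i}/\epsilon$ is within $1/2$ of a $D$-dimensional space. By the Eckart–Young theorem, the eigenvalues after the largest $D$ therefore sum to at most $K/4$. Hence
$$K\ln2\le\ln\det(I+\Sigma)\le D\ln(1+K/\eta^2)+K/4,$$
which gives $K=O(D\ln(2D/\eta))$.

The value $Q_{\mathbf G}(f)$ cannot increase as $\mathbf G$ grows, so every rejected $g$ ends with $Q_{\mathbf G}(f_g)\le\epsilon^2$. For a kept $g$, a standard basis vector $\mathbf w$ gives the same bound. Finally, $Q_{\mathbf G}$ is convex, and $\mathcal F_\Phi$ is the convex hull of the functions $f_g$. ∎

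### A.4 Proof of Theorem 2

Encode $(M,P)$ as a subset of two disjoint copies of $V$. Each function
$$D_{S,T}(M,P)=\mathbb 1[M\cap S=\emptyset,\ P\cap T=\emptyset]$$
is then a disjointness indicator on $N=2n$ elements.

Fix $g$ and $v$. Let $d_1<\dots<d_r$ be the distinct finite distances from nodes to $v$. Let $S_j$ be the set of nodes at distance at most $d_j$, with $S_0=\emptyset$. Then
$$f_g^v=\sum_{j=1}^r\big(D_{S_{j-1},\emptyset}-D_{S_j,\emptyset}-D_{S_{j-1},S_{j-1}}+D_{S_j,S_{j-1}}\big),$$
because the $j$-th summand is the indicator that $\mathrm{dis}_g(M,v)=d_j$ and $\mathrm{dis}_g(P,v)<d_j$.

Thus $f_g$ is a signed sum of at most $4n^2$ indicators. Lemma 1 with $\gamma=\eta/(8n)$ places every $f_g$ within $\epsilon/2$ of a subspace of dimension $\exp(O(n^{1/4}\ln^{40}(2n/\eta)))$. Lemma 2 then gives the bound $K_0$. The inequality $Q_{\mathbf G}(f)\le\epsilon^2$ bounds both the error and $\|\mathbf w\|_2$.

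For the last claim we may assume that $\mathbf G$ is nonempty. Let $\phi^*$ be the equal mixture of the uniform distribution on $\mathbf G$ and any fully supported distribution. Then $K$ draws miss some member of $\mathbf G$ with probability at most $K_0e^{-K/(2K_0)}$. ∎

### A.5 Proof of Theorem 3

**Hub graphs.** All our lower bounds use graphs consisting of an attacker $z$, a hub $h$, a set $U$ with $|U|+1\le n/2$, and leaves. There is an edge $(z,h)$ and an edge from $h$ to each leaf. All other edges go from $U$ to $U\cup\{h\}$. Let $n'\ge n/2$ be the number of leaves plus one.

Only the hub and the leaves can be saved from $z$. So for every $g\in\Psi$ and $P\subseteq U$,
$$f_g(\{z\},P)=c_g\cdot\mathbb 1[P\cap S_g\ne\emptyset], \tag{7}$$
where $S_g=\{u\in U:\mathrm{dis}_g(u,h)<\mathrm{dis}_g(z,h)<\infty\}$, and $c_g$ counts the nodes other than $z$ that are reachable from $z$.

**The instance.** Let $q=2^b$ be the largest power of two with $dq+1\le n/2$. Then $q\ge2$ and $q-1\ge n/(16d)$. Let $U$ consist of $d$ copies $U_1,\dots,U_d$ of $\mathbb F_2^b$, with an edge from every node of $U$ to $h$. Under $\chi$, we have $M=\{z\}$ and $P=\{p_1,\dots,p_d\}$, where the $p_j\in U_j$ are independent and uniform.

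For $a\in(\mathbb F_2^b\setminus\{0\})^d$, let $g_a$ contain the following edges:

- the edge $(z,h)$, with weight $2$;
- all edges to leaves, with weight $1$;
- the edges $(u,h)$ for $u\in U_j$ with $a_j\cdot u=1$, with weight $1$.

Let $g_0$ contain only the first two kinds, so that $f_{g_0}=0$ under $\chi$. Every distribution on these subgraphs is a triggering model, since only the incoming edges of $h$ are random.

The characters $\psi_a=\prod_j(-1)^{a_j\cdot p_j}$ are orthonormal. By (7),
$$f_{g_a}=n'\Big(1-\prod_j\frac{1+(-1)^{a_j\cdot p_j}}2\Big),\qquad\langle f_{g_a},\psi_{a'}\rangle_\chi=-n'2^{-d}\,\mathbb 1[a=a'], \tag{8}$$
for all $a,a'\in(\mathbb F_2^b\setminus\{0\})^d$.

The hypothesis on $K$ implies at least one of the two cases below. In both, we take $\phi^*=C^{-1}\phi_1+(1-C^{-1})\phi_0$, where $\phi_0$ is the point mass at $g_0$.

**Case 1: $K<C/(256\cdot4^d\eta^2)$.** Put $T=\lfloor1/(16\cdot4^d\eta^2)\rfloor$. The range of $\eta$ gives $1\le T\le(q-1)^d$, and we have $K\le CT/8$. Let $\phi_1$ be uniform on $T$ of the subgraphs $g_a$.

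By Markov's inequality, with probability at least $3/4$, at least $T/2$ of them are never drawn. By (8), $\mathcal F_{\mathbf G}$ is then orthogonal to their characters. The squared error is therefore at least
$$\frac T2\Big(\frac{n'}{2^dT}\Big)^2\ge\frac{n^2}{8\cdot4^dT}\ge2\epsilon^2 .$$

**Case 2: $K<C\ln(1/\delta)/(8\eta)$.** Let $\phi_1$ put mass $4\eta$ on one $g_a$ and the rest on $g_0$. Then $\|f_{\phi_1}\|_\chi\ge4\eta n'/\sqrt2>\epsilon$. All draws equal $g_0$ with probability
$$(1-4\eta/C)^K\ge e^{-8\eta K/C}>\delta,$$
and in that event every member of $\mathcal F_{\mathbf G}$ vanishes under $\chi$. ∎

For $C>1$, the sampler can also be made fully supported, as assumed in [1]. It suffices to move a small enough part of the mass $1-C^{-1}$ to a fully supported distribution.

### A.6 Proof of Theorem 4

For (a) and (b), let $r$ be the largest even integer that is at most $(n-2)/4$. Take the hub graph in which $U$ consists of $r$ layers of two nodes. It has all edges from layer $i$ to layer $i-1$, and all edges from layer $1$ to $h$. Since weights are positive, if $S_g$ meets layer $i$, then it meets all of the layers $1,\dots,i$.

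Each $a\in\{0,1\}^r$ selects a path $\Pi_a$ with one node per layer. Let $g_a$ contain this path, its edge to $h$ and all leaf edges with weight $1$, and the edge $(z,h)$ with weight $r+1$. Then $S_{g_a}=\Pi_a$ and $c_{g_a}=n'$. The point mass at $g_a$ is a triggering model.

**(a)** Pair each $a$ with the string $a'$ that differs from it in the last bit. For one of the $2^{r-1}$ pairs,
$$\Pr_{g\sim\phi^*}\big[S_g\in\{\Pi_a,\Pi_{a'}\}\big]\le2^{1-r}.$$
Since $K\le2^{n/4-5}<2^{r-2}$, no such $g$ is drawn with probability greater than $1/2$.

Let $\chi$ be uniform on the two inputs $(\{z\},U\setminus\Pi_a)$ and $(\{z\},U\setminus\Pi_{a'})$. By (7), $f_g$ separates these inputs only if $S_g$ is contained in exactly one of the two paths. In that case $S_g$ meets layer $r$, and hence equals that path.

So every member of $\mathcal F_{\mathbf G}$ is constant under $\chi$, while $f_{g_a}$ takes the values $0$ and $n'$. The error is at least $n'/2\ge n/4$.

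**(b)** Let $M=\{z\}$, and let $P$ be a uniformly random singleton in $U$. Suppose $f_{g_a}$ is approximated within $n/40$ with nonnegative weights. Dividing by $n'$ and bounding the $L^1$ norm by the $L^2$ norm, we obtain coefficients $\lambda_i\ge0$ with
$$\sum_{u\in U}\Big|\mathbb 1[u\in\Pi_a]-\sum_i\lambda_i\mathbb 1[u\in S_{g_i}]\Big|\le\frac r{10}.$$

Call $i$ *long* if $S_{g_i}$ meets layer $r/2+1$. Summing over the last $r/2$ nodes of $\Pi_a$ shows that the long coefficients add up to at least $4/5$. Summing over the nodes off the path gives $\sum_i\lambda_i|S_{g_i}\setminus\Pi_a|\le r/10$. Hence some long $i$ has $|S_{g_i}\setminus\Pi_a|\le r/8$.

A long set contains a node in each of the first $r/2$ layers. By Hoeffding's inequality, a fixed long set satisfies the last inequality for at most an $e^{-r/16}$ fraction of the strings $a$. Therefore $K\ge e^{r/16}\ge e^{n/64-1}$.

**(c)** Use the graph and the distribution $\chi$ of Sec. A.5. Let $W$ be the orthogonal projection of $\mathcal F_{\mathbf G}$ onto the span of the characters $\psi_a$, so that $\dim W\le K$.

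If every $f_{g_a}$ is approximated within $\epsilon$, then by (8) every $\psi_a$ is within $2^d\epsilon/n'\le1/2$ of $W$. Its projection onto $W$ therefore has squared norm at least $3/4$. Summing over the $(q-1)^d$ orthonormal characters gives
$$K\ge\dim W\ge\tfrac34(q-1)^d\ge\tfrac34\big(n/(16d)\big)^d .$$
∎
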